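# A Short Proof of the Adaptive Robust Control Lyapunov and Barrier Conditions using Rolle's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhao, Mao, Tao, Hovakimyan and Wang on adaptive robust quadratic programs (QPs). The theorem concerns control-affine systems with a Lipschitz uncertainty, bounded at the origin, along trajectories that stay in compact state and input sets. After one sampling interval, its estimate-based Lyapunov and barrier conditions imply the true conditions at the current state, and they reduce to the true conditions as the sampling time tends to zero. We derive this from one application of Rolle's theorem. The proof does not solve the prediction error dynamics, and it uses no coordinates or norm conversions. It also shows that the robustness margin can be divided by the square root of the state dimension.

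## I. INTRODUCTION

Control Lyapunov functions (CLFs) [1], [2] and control barrier functions (CBFs) express stability and safety through inequalities on the control input. For control-affine systems these inequalities are affine, so they can serve as the constraints of a QP [3].

When the model is uncertain, the constraints contain an unknown term. This term can be replaced by a worst-case bound [4], at the price of conservatism. Zhao et al. [5] instead estimated it with a piecewise-constant adaptive law, building on [6, Section 3.3] and related to [7], and added a margin for the estimation error. Their main result [5, Theorem 1] says that the resulting conditions are sufficient for the true ones, and necessary in the limit of fast sampling. It was extended to high-order CBFs in [8], which quotes the error bound of [5]. Related bounds were obtained for contraction-based control [9], quadrotor control [10] and reinforcement learning [11]. Those in [8]–[10] retain a square root of the dimension.

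Nearly all the work in [5] lies in the error bound. The prediction error is first computed by variation of constants. The integral mean value theorem is then applied to each of its $n$ coordinates, which produces $n$ intermediate times. The coordinates are reassembled through two maximizing indices and two conversions between the $2$-norm and the $\infty$-norm.

We replace these three steps, equations (31)–(35) of [5], with one application of Rolle's theorem. Each constraint sees the uncertainty along a single direction, the current gradient of the CLF or CBF. Along any fixed direction, the estimate turns out to be a known multiple of the uncertainty at one recent instant. Under the hypotheses used in [5], recalled in Section II, the theorem then follows from Lipschitz continuity. No result of [5] is assumed.

The tools are classical. Our auxiliary function is of the kind used to prove Cauchy's mean value theorem, and fixing a direction is the usual route to the vector mean value inequality [12, Theorems 5.9 and 5.19]. The cancellation that makes Rolle's theorem applicable is the one for which the adaptive law was designed [6].

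*Notations:* We write $\|\cdot\|$ for the Euclidean norm. The gradient $V_x$ of a scalar function $V$ is a row vector, and $L_fV\triangleq V_xf$, $L_gV\triangleq V_xg$.

## II. PRELIMINARIES

The plant is

$$\dot x=f(x)+g(x)u+d(t,x),\qquad x(0)=x_0, \tag{1}$$

where $f$ and $g$ are known and locally Lipschitz, and $d$ is unknown. The state set $X\subset\mathbb R^n$ is compact and the input set $U\subset\mathbb R^m$ is a compact box. An absolutely continuous solution of (1) with measurable input is *admissible on* $[0,t]$ if $x(\tau)\in X$ and $u(\tau)\in U$ on that interval. Along such a solution, $d(\tau)$ stands for $d(\tau,x(\tau))$.

**Assumption 1.** For known constants $l_d,l_t,b_d>0$, all $x,y\in X$ and all $t,\tau\ge0$,

$$\|d(t,x)-d(\tau,y)\|\le l_d\|x-y\|+l_t|t-\tau|,\qquad \|d(t,0)\|\le b_d. \tag{2}$$

*Remark 1.* As in the proof of [5, Lemma 1], the first inequality is understood to hold also for $(\tau,y)=(t,0)$. This is automatic if $0\in X$. Admissibility is the standing requirement $x\in X$, $u\in U$ of [5].

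The constants of [5] are

$$\theta\triangleq l_d\max_{x\in X}\|x\|+b_d,\qquad \phi\triangleq\max_{x\in X,\,u\in U}\|f(x)+g(x)u\|+\theta,\qquad \eta\triangleq l_t+l_d\phi .$$

They are finite by compactness. The next two elementary bounds also appear in [5].

**Lemma 1.** *Under Assumption 1, a solution admissible on $[0,t]$ satisfies, for all $\sigma,\tau\in[0,t]$,*

$$\|d(\tau)\|\le\theta,\qquad \|d(\sigma)-d(\tau)\|\le\eta|\sigma-\tau|.$$

*Proof.* By (2), $\|d(\tau)\|\le l_d\|x(\tau)\|+b_d\le\theta$. Hence $\|\dot x\|\le\phi$ almost everywhere, so $\|x(\sigma)-x(\tau)\|\le\phi|\sigma-\tau|$. Inserting this in (2) gives the second bound. ∎

### A. Control Lyapunov Function

Let $V:\mathbb R^n\to\mathbb R$ be continuously differentiable and positive definite, and let $\alpha$ be of class $\mathcal K$. The CLF condition at $(t,x)$ is

$$\inf_{u\in U}D_V(t,x,u)\le-\alpha(V(x)), \tag{3}$$

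where $D_V(t,x,u)\triangleq L_fV(x)+L_gV(x)u+V_x(x)d(t,x)$.

### B. Control Barrier Function

Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $\beta$ be of extended class $\mathcal K$. The CBF condition at $(t,x)$ is

$$\sup_{u\in U}D_h(t,x,u)\ge-\beta(h(x)), \tag{4}$$

where $D_h(t,x,u)\triangleq L_fh(x)+L_gh(x)u+h_x(x)d(t,x)$.

## III. ADAPTIVE ROBUST QP CONTROL USING ROLLE'S THEOREM

This section first identifies what the estimator of [5] returns along a fixed direction. The theorem is then obtained by choosing the directions $V_x$ and $h_x$.

### A. Adaptive Estimation of the Uncertainty

Fix a gain $a>0$ and a sampling time $T>0$. With $\tilde x\triangleq\hat x-x$, the state predictor and the adaptive law are

$$\dot{\hat x}=f(x)+g(x)u+\hat d(t)-a\tilde x,\qquad \hat x(0)=x_0, \tag{5}$$

$$\hat d(t)=-\frac{a}{e^{aT}-1}\,\tilde x(iT),\qquad t\in[iT,(i+1)T),\quad i=0,1,\dots \tag{6}$$

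Put

$$\gamma_0(T)\triangleq2\eta T+(1-e^{-aT})\theta,\qquad \gamma(T)\triangleq\sqrt n\,\gamma_0(T).$$

The margin used in [5] is $\gamma(T)$. Both quantities tend to zero with $T$.

**Lemma 2.** *Let Assumption 1 hold, let $t\ge T$, and apply (5)–(6) to a solution admissible on $[0,t]$. For each row vector $w$ there is $\tau\in(0,t)$ with $t-\tau<2T$ such that*

$$w\,\hat d(t)=e^{-aT}\,w\,d(\tau). \tag{7}$$

*Consequently,*

$$\big|w\big(\hat d(t)-d(t)\big)\big|\le\|w\|\,\gamma_0(T). \tag{8}$$

The proof is given in the Appendix.

*Remark 2.* For coordinate directions, (7) is equation (33) of [5]. Allowing any direction is what removes the need to reassemble coordinates. The choice $w=(\hat d(t)-d(t))^\top$ gives $\|\hat d(t)-d(t)\|\le\gamma_0(T)$ for $t\ge T$. On $[0,T)$ we have $\hat d=0$, so the error there is at most $\theta$. This recovers [5, Lemma 3] without the factor $\sqrt n$, although the norm bound is not needed below.

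### B. Adaptive Robust QP Formulation

The computable substitutes for $D_V$ and $D_h$ in [5] are

$$\Psi_V(t,x,u)\triangleq L_fV(x)+L_gV(x)u+V_x(x)\hat d(t)+\|V_x(x)\|\gamma(T),$$

$$\Psi_h(t,x,u)\triangleq L_fh(x)+L_gh(x)u+h_x(x)\hat d(t)-\|h_x(x)\|\gamma(T).$$

To measure their conservatism, set

$$\varepsilon(T)\triangleq2\gamma(T)\max_{x\in X}\max\{\|V_x(x)\|,\|h_x(x)\|\}.$$

This number tends to zero with $T$ and depends on neither the time nor the solution. The following is [5, Theorem 1], with its limit made quantitative.

**Theorem 1.** *Let Assumption 1 hold, let $t\ge T$, and apply (5)–(6) to a solution admissible on $[0,t]$. At $x=x(t)$, every $u\in U$ satisfies*

$$0\le\Psi_V-D_V\le\varepsilon(T),\qquad 0\le D_h-\Psi_h\le\varepsilon(T). \tag{9}$$

*In particular, the following hold at $x=x(t)$.*

1. *The inequality*
$$\inf_{u\in U}\Psi_V(t,x,u)\le-\alpha(V(x)) \tag{10}$$
*is sufficient for (3). It is necessary in the limit $T\to0$: the left-hand sides of (10) and (3) differ by at most $\varepsilon(T)\to0$.*

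2. *The inequality*
$$\sup_{u\in U}\Psi_h(t,x,u)\ge-\beta(h(x)) \tag{11}$$
*is sufficient for (4). It is necessary in the limit $T\to0$: the left-hand sides of (11) and (4) differ by at most $\varepsilon(T)\to0$.*

*All these statements remain true with $\gamma_0$ in place of $\gamma$.*

*Proof.* By definition,

$$\Psi_V-D_V=\|V_x\|\gamma(T)+V_x\big(\hat d(t)-d(t)\big),$$

$$D_h-\Psi_h=\|h_x\|\gamma(T)-h_x\big(\hat d(t)-d(t)\big).$$

Apply (8) with $w=V_x(x(t))$ and with $w=h_x(x(t))$. On each right-hand side, the second term is at most the first in absolute value, which proves (9). Taking the infimum and the supremum over $U$ gives

$$\inf_U D_V\le\inf_U\Psi_V\le\inf_U D_V+\varepsilon(T),$$

$$\sup_U D_h-\varepsilon(T)\le\sup_U\Psi_h\le\sup_U D_h .$$

These inequalities are assertions 1 and 2. The argument used only $\gamma\ge\gamma_0$ and $\gamma(T)\to0$, so it applies to $\gamma_0$ as well. ∎

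*Remark 3.* Convergence of the left-hand sides is the sense in which necessity is proved in [5]. Since $\varepsilon(T)$ is uniform, Theorem 1 also covers closed-loop solutions that change with $T$. Moreover, if (3) or (4) holds with slack at least $\varepsilon(T)$, then (10) or (11), respectively, holds exactly.

*Remark 4.* The adaptive robust QP of [5] optimizes over $(u,\delta)\in U\times\mathbb R$ subject to $\Psi_V+\alpha(V)<\delta$ and $\Psi_h+\beta(h)>0$. Under the hypotheses of Theorem 1, every feasible pair satisfies the same constraints with the true quantities $D_V$ and $D_h$, by (9).

## IV. AN ANALYTICAL EXAMPLE

Theorem 1 makes explicit two conventions of the proof in [5]: necessity is a limit statement, and $x$ is the current state. Neither can be dropped.

Take $\dot x=u+d$ with $X=U=[-1,1]$ and $d(t,x)=-1-4x$. Assumption 1 holds with $l_d=4$ and $l_t=b_d=1$, so $\theta=5$. For $x_0=0$ and $u\equiv1$, the solution is $x\equiv0$. Thus $d(t)\equiv-1$, and (7) gives $\hat d(t)=-e^{-aT}$ for $t\ge T$.

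Let $h(x)=x+b$ and $\beta(h)=h$. At a point $x\in X$, condition (4) reads $3x\le b$, while (11) reads

$$x+b\ge c(T),\qquad c(T)\triangleq2\eta T+4(1-e^{-aT})>0 .$$

- For $b=0$, condition (4) holds with equality at the current state $x=0$, but (11) fails there for every $T>0$. Exact necessity at a positive sampling time is therefore false in general.
- For $b=2$ and $T$ so small that $c(T)\le1$, condition (11) holds on all of $X$, but (4) fails at $x=1$. An estimate formed along one solution therefore does not certify other states.

## V. CONCLUSIONS

Along any fixed direction, and after one sampling interval, the piecewise-constant estimate equals $e^{-aT}$ times a recent value of the uncertainty. For admissible solutions under Assumption 1, this consequence of Rolle's theorem yields both parts of the theorem of Zhao et al., including sufficiency and limiting necessity. The same argument permits a margin smaller by the factor $\sqrt n$.

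## APPENDIX

*Proof of Lemma 2.* Let $s\ge0$ be the multiple of $T$ with $s+T\le t<s+2T$. The adaptive law (6) says that

$$a\tilde x(s)=(1-e^{aT})\,\hat d(s),\qquad a\tilde x(s+T)=(1-e^{aT})\,\hat d(t). \tag{12}$$

Subtracting (1) from (5) gives

$$\dot{\tilde x}(\tau)=-a\tilde x(\tau)+\hat d(s)-d(\tau),\qquad s<\tau<s+T. \tag{13}$$

Since $\tilde x$ is absolutely continuous and the right-hand side is continuous, (13) holds at every point of this interval, even if the input jumps.

With $t$ and $w$ fixed, define the continuous scalar function

$$F(r)\triangleq e^{ar}\,w\big(a\tilde x(s+r)-\hat d(s)+e^{aT}\hat d(t)\big),\qquad 0\le r\le T.$$

By (12) and (13), respectively,

$$F(0)=e^{aT}w\big(\hat d(t)-\hat d(s)\big)=F(T),\qquad F'(r)=ae^{ar}\,w\big(e^{aT}\hat d(t)-d(s+r)\big).$$

Rolle's theorem gives $r\in(0,T)$ with $F'(r)=0$. This is (7) with $\tau=s+r$, and $0<t-\tau<2T$. Finally, by (7) and Lemma 1,

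$$\big|w\big(\hat d(t)-d(t)\big)\big|\le\|w\|\Big(\|d(\tau)-d(t)\|+(1-e^{-aT})\|d(\tau)\|\Big)\le\|w\|\,\gamma_0(T).\qquad∎$$
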